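# How many cuts does cut pursuit need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cut pursuit minimizes $\frac12\|Hx-y\|^2+\lambda\,\mathrm{TV}(x)$ on a graph with $n$ nodes by alternating graph cuts and reduced problems. It stops after fewer than $n$ cuts, and in experiments after very few. We show that good conditioning does not explain this speed. If $H$ is diagonal, logarithmically many cuts reduce the optimality gap by any fixed factor. However, for every $\varepsilon>0$ there are problems with $\|H-I\|\le\varepsilon$ on which a fraction $1-\varepsilon^2$ of the initial gap remains after $n/\mathrm{polylog}(n)$ cuts. These problems are posed on three-dimensional grids with unit weights, and their solutions have two constant regions.

**Key words.** cut pursuit, total variation, working set, iteration complexity, lower bound

**AMS subject classifications.** 90C25, 90C60, 65K10, 68U10

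## 1. Introduction

Regularization by the total variation produces piecewise constant estimates, and a solver can save much work by manipulating regions instead of individual nodes. The cut pursuit algorithm of Landrieu and Obozinski [9] is built on this idea. It maintains a partition of the graph, minimizes the objective over the vectors that are constant on its elements, and refines it along a steepest binary cut.

The cost of the method is governed by the number of cuts. Landrieu and Obozinski bound this number by the number $n$ of nodes. They report that it appears to be logarithmic in the number of constant regions of the solution [9, Section 2.5].

We ask whether good conditioning turns this observation into a guarantee, at least for approximate solutions. For the forward-backward method, a bounded condition number gives a linear rate independent of $n$. Cut pursuit follows steepest cuts and reoptimizes exactly, so one might expect it to do about as well.

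The answer is negative. For denoising, $\lceil\log_2 n\rceil$ cuts always halve the optimality gap. But if the observation operator may differ from the identity by any fixed amount, however small, halving the gap can take $n/\mathrm{polylog}(n)$ cuts, even when the solution has two regions. The bound $n$ is thus nearly tight for problems that are both coarse and almost perfectly conditioned.

### 1.1. Notations

Let $G=(V,E,w)$ be a connected undirected graph with $n$ nodes and positive weights, and let $\mathrm{TV}(x)=\sum_{\{i,j\}\in E}w_{ij}|x_i-x_j|$. We write $\mathbf 1_B$ for the indicator vector of a set $B$, and $g(B)=\sum_{i\in B}g_i$ for a vector $g$. For a partition $\Pi$ of $V$, $\mathrm{span}(\Pi)$ is the space of vectors that are constant on each element of $\Pi$.

Norms are Euclidean or spectral, $\tau_+=\max(\tau,0)$, and $[\,\cdot\,]$ equals $1$ if the enclosed statement holds and $0$ otherwise. The one-sided derivative of $Q$ at $x$ in the direction $d$ is $Q'(x,d)$.

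### 1.2. Problem considered

For an invertible matrix $H$ and $\lambda>0$, let $x^\star$ be the unique minimizer of

$$Q(x)=f(x)+\lambda\,\mathrm{TV}(x),\qquad f(x)=\tfrac12\|Hx-y\|^2. \tag{1}$$

Cut pursuit [9, Algorithm 1] starts from $\Pi_0=\{V\}$ and repeats the following steps.

1. Let $x^t$ minimize $Q$ on $\mathrm{span}(\Pi_t)$.
2. Choose a *steepest cut* $B_t\in\arg\min_{B\subset V}Q'(x^t,\mathbf 1_B)$. Stop if the minimum is $0$.
3. Let $\Pi_{t+1}$ consist of the connected components of the sets $A\cap B_t$ and $A\setminus B_t$, for $A\in\Pi_t$.

We study the gap $\Delta_t=Q(x^t)-Q(x^\star)$, set to $0$ after termination. All results hold however ties are broken in step 2. We use the following form of the optimality criterion of [9, Proposition 3].

**Proposition 1.** *Let $x\in\mathrm{span}(\Pi)$. If $Q'(x,\mathbf 1_V)=0$ and $Q'(x,\mathbf 1_B)\ge0$ for every union $B$ of elements of $\Pi$, then $x$ minimizes $Q$ on $\mathrm{span}(\Pi)$.*

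*Proof.* Write $d\in\mathrm{span}(\Pi)$ as $\tau_0\mathbf 1_V+\sum_{k\ge1}\tau_k\mathbf 1_{D_k}$, where the $D_k$ are its nested superlevel sets and $\tau_k>0$ for $k\ge1$. The function $Q'(x,\cdot)$ is a linear form plus a weighted total variation. Hence $Q'(x,d)=\sum_{k\ge1}\tau_kQ'(x,\mathbf 1_{D_k})\ge0$, and convexity concludes. ∎

### 1.3. Related work

Raguet and Landrieu extend cut pursuit to nonsmooth separable terms [12] and parallelize it [13]. Their convergence guarantee is again finite termination. Kumar and Bach [8] study a related active-set method for $H=I$. They observe that, started from the trivial partition, it is a parallel version of the divide-and-conquer algorithm of Groenevelt [5] and needs fewer than $n$ rounds.

For denoising, methods that bisect the range of values reach precision $\delta$ in $O(\log(1/\delta))$ rounds of cuts [2, 6, 7]. Cut pursuit splits regions at their means instead. Recursive splitting of a distribution at its means gives the martingale of Simons [14], whose mean squared error after $t$ rounds is at most $2^{1-t}$ for distributions on $[0,1]$ (Zhang and Luo [15, Theorem 18]). Section 2 proves a version of this estimate that allows for ties and for the splitting into connected components. It mainly serves as a point of comparison for Section 3.

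Exponential lower bounds are known for other active-set methods, such as Wolfe's algorithm [3] and the classical active-set method on polytopes [1]. Here the partitions are nested, and the issue is whether the gap shrinks long before they are exhausted. We know of no earlier lower bound on this for cut pursuit.

Our construction borrows three classical ideas: quadratics that reveal their variables in a prescribed order [10, Section 2.1.2], the encoding of closed sets by minimum cuts [11], and the row and column addressing of memory arrays. The indexing in Section 3.1 is a variant of Fenwick's [4].

## 2. A logarithmic bound for denoising

### 2.1. Diagonal operators

When $H$ is diagonal, every steepest cut respects the order of the values of $x^\star$. This yields a potential that is halved at each iteration.

**Proposition 2.** *If $H$ is diagonal and $H^\top H$ has condition number $\kappa$, then $\Delta_t\le\kappa n\,2^{-t-1}\Delta_0$.*

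*Proof.* Put $\nu_i=H_{ii}^2$. Optimality of $x^\star$ gives numbers $\xi_{ij}=-\xi_{ji}\in[-1,1]$, equal to $1$ when $x^\star_i>x^\star_j$, such that $\nabla_if(x^\star)+\lambda\sum_jw_{ij}\xi_{ij}=0$. With $c_{ij}=\lambda w_{ij}(1-\xi_{ij})\ge0$, we obtain

$$Q(x)-Q(x^\star)=\tfrac12\sum_i\nu_i(x_i-x_i^\star)^2+\sum_{(i,j)}c_{ij}(x_i-x_j)_+ , \tag{2}$$

where the last sum is over ordered pairs of neighbors.

We attach to each $A\in\Pi_t$ an interval $[a_A,b_A]$ containing the values of $x^\star$ on $A$, in such a way that

$$c_{ij}>0,\quad i\in A,\quad j\in A'\ne A\quad\Longrightarrow\quad b_A\le a_{A'}. \tag{3}$$

The initial interval is $[\min x^\star,\max x^\star]$, and we call its length $D$. Let $m_A$ be the $\nu$-weighted mean of $x^\star$ on $A$. Under (3), the vector equal to $m_A$ on each $A$ minimizes the first sum in (2) over $\mathrm{span}(\Pi_t)$ and cancels the second. It is therefore $x^t$, and

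$$Q'(x^t,\mathbf 1_B)=\sum_{i\in B}\nu_i(x^t_i-x^\star_i)+\sum_{i\in B,\ j\notin B,\ x^t_i=x^t_j}c_{ij}.$$

The set $\{i:x_i^\star>x_i^t\}$ minimizes the first sum and cancels the second, so $B_t$ does both as well. Thus $x^\star\ge m_A$ on $A\cap B_t$ and $x^\star\le m_A$ on $A\setminus B_t$, and $c_{ij}=0$ for $i\in A\cap B_t$, $j\in A\setminus B_t$. We give the interval $[m_A,b_A]$ to the components of $A\cap B_t$ and the interval $[a_A,m_A]$ to those of $A\setminus B_t$. This preserves (3).

Now define

$$\sigma_A^-=\sum_{i\in A}\nu_i(x_i^\star-a_A),\qquad \sigma_A^+=\sum_{i\in A}\nu_i(b_A-x_i^\star),\qquad \Psi_t=\sum_{A\in\Pi_t}\sqrt{\sigma_A^-\sigma_A^+}.$$

Let $\zeta=\nu(A\cap B_t)/\nu(A)$. Since $m_A$ is the mean, the values of $\sigma^-$ over the pieces of $A$ sum to $(1-\zeta)\sigma_A^-$, and those of $\sigma^+$ sum to $\zeta\sigma_A^+$. The Cauchy–Schwarz inequality and $\zeta(1-\zeta)\le\frac14$ give $\Psi_{t+1}\le\Psi_t/2$. Also $\Psi_0\le\nu(V)D/2$.

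Expanding $\sum_{i\in A}\nu_i(x_i^\star-a_A)(b_A-x_i^\star)\ge0$ gives

$$\sum_{i\in A}\nu_i(x_i^\star-m_A)^2\le\nu(A)(m_A-a_A)(b_A-m_A)\le\tfrac D2\sqrt{\sigma_A^-\sigma_A^+}.$$

Hence $\Delta_t\le D\Psi_t/4\le2^{-t}\nu(V)D^2/8$. Finally, the two extreme values of $x^\star$ give $\Delta_0\ge(\min_i\nu_i)D^2/4$. ∎

### 2.2. Freezing the gradient

For general $H$, let $\mu\le L$ be the extreme eigenvalues of $H^\top H$. One forward-backward step from $x^0$ minimizes the denoising objective

$$\tilde Q(x)=f(x^0)+\langle\nabla f(x^0),x-x^0\rangle+\tfrac L2\|x-x^0\|^2+\lambda\,\mathrm{TV}(x).$$

**Corollary 3.** *The iterates $\tilde x^t$ of cut pursuit applied to $\tilde Q$ satisfy*
$$Q(\tilde x^t)-Q(x^\star)\le\big(1-\mu/L+n2^{-t-1}\big)\Delta_0 .$$

*Proof.* We have $Q\le\tilde Q\le Q+\frac{L-\mu}2\|\cdot-x^0\|^2$. Evaluating at $x^0+\frac\mu L(x^\star-x^0)$ and using the strong convexity of $Q$ gives $\min\tilde Q\le Q(x^0)-\frac\mu L\Delta_0$. Moreover $\tilde x^0=x^0$ and $\tilde Q(x^0)-\min\tilde Q\le\Delta_0$. Apply Proposition 2 to $\tilde Q$. ∎

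## 3. A nearly linear lower bound for inverse problems

This section proves the main result.

**Theorem 4.** *Let $\varepsilon\in(0,1)$ and $\alpha=\lceil\log_2(10/\varepsilon)\rceil$. There is $c_\varepsilon>0$ such that, for arbitrarily large $n$, some problem (1) has the following properties.*

1. *$G$ is a three-dimensional grid of $n$ voxels, with the 6-neighborhood and unit weights.*
2. *$H$ is symmetric positive definite and $\|H-I\|\le\|H^2-I\|\le\varepsilon$.*
3. *$x^\star$ is the indicator vector of one voxel.*
4. *Cut pursuit reaches $x^\star$ after exactly $T\ge c_\varepsilon n/(\log n)^{2\alpha+3}$ cuts, and $\Delta_t\ge(1-\varepsilon^2)\Delta_0$ for all $t<T$.*

On the same problems, Corollary 3 brings the gap below $3\varepsilon\Delta_0$ with $\lceil\log_2(n/\varepsilon)\rceil$ cuts. Reoptimizing the true objective after every cut can thus cost exponentially more cuts than keeping the gradient frozen.

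The idea of the construction is as follows. One voxel carries almost all of the gap. Every steepest cut before the last one contains this voxel together with a neighbor, which prevents the reduced problem from moving it.

Two facts make this hard to sustain. First, the partitions are nested, so each cut must separate nodes that were never separated before. Second, the iterates move very little, so the gradient can change appreciably only when summed over a large set. We therefore reuse logarithmically many large sets as address lines, and let them select a single fresh node at each iteration. The addresses are advanced by a separate group of variables, the *clock*.

We fix integers $\alpha\ge2$ and $h\ge1$, and set

$$\theta=2^{-\alpha},\qquad N=2^h,\qquad T=N^2 .$$

Integers $0\le t<T$ are written with $2h$ bits $t_1\dots t_{2h}$, most significant first.

### 3.1. The clock

The clock nodes are $K=\{1,\dots,T\}$. For $1\le c<T$, the *level* $\ell(c)$ is the position of the last nonzero bit of $c$. The *parent* $p(c)<c$ is obtained by keeping the first $\lfloor\ell(c)/2\rfloor$ bits of $c$ and setting the others to zero. Put

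$$\beta_c=2^{-\ell(c)/2}\,(2\ell(c))^{-\alpha}\quad(c<T),\qquad\beta_T=1 .$$

Let $R$ be the $T\times T$ upper triangular matrix with unit diagonal whose other nonzero entries are, for $c<T$,

$$R_{c,T}=\beta_c,\qquad R_{p(c),c}=-\beta_c/\beta_{p(c)}\quad\text{if }p(c)\ge1 .$$

For $0\le t\le T$, let $\beta^{\le t}$ be $\beta$ with its entries of index greater than $t$ set to zero. Define

$$z^t=R^{-1}\beta^{\le t},\qquad \gamma^t=R^\top(\beta-\beta^{\le t}),\qquad S_t=\gamma^t(K).$$

Thus $-\gamma^t$ is the gradient of $\frac12\|Rz-\beta\|^2$ at $z^t$. The last column of $R$ is $\beta$, so $z^T=\mathbf 1_{\{T\}}$. Also $\gamma^T=0$.

**Proposition 5.** *We have $\sum_{c<T}\beta_c^2\le\theta^2$ and $\|R-I\|\le3\theta$. For $t<T$:*

1. *$z^t_c>0$ for $c\le t$, and $z^t_c=0$ for $c>t$;*
2. *$\gamma^t\ge0$, $\gamma^t_c=0$ for $c\le t$, $\gamma^t_{t+1}>0$, and $S_t\le3/2$.*

*Proof.* See Appendix A. ∎

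### 3.2. The addressing network

Let $M>T$ be a power of two, to be chosen in Section 3.3. We build a directed graph on $K\cup U$, where $U$ consists of the following nodes.

- Two nodes $\top$ and $\bot$, and a *reservoir* of $M$ nodes.
- An *anchor* $\hat c$ for each $c\in K$, with an arc $\hat c\to c$.
- A *row decoder*. It has $N$ *rows* $r\in\{0,1\}^h$, $2h$ *hubs* $(k,b)\in\{1,\dots,h\}\times\{0,1\}$, and a *pool* of $M$ nodes for each hub. Each row $r$ has an arc to each hub $(k,r_k)$, and each pool node has an arc to its hub.
- A *column decoder*, which is a copy of the row decoder with all arcs reversed. The copies of the rows are called *columns*.
- A *fuse* $v_{rs}$ for each row $r$ and column $s$, with arcs $v_{rs}\to r$ and $v_{rs}\to s$.

We add an arc from $\bot$ to every other node of $K\cup U$, and an arc to $\top$ from every node of $U\setminus\{\bot,\top\}$. A set $X\subset U$ is *closed* if no arc goes from $X$ to $U\setminus X$. A closed set other than $\varnothing$ and $U$ contains $\top$ and not $\bot$.

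At time $t<T$, the addressed row and column are

$$r(t)=(t_1,t_3,\dots,t_{2h-1}),\qquad s(t)=(t_2,t_4,\dots,t_{2h}),$$

and the addressed fuse is $v_{r(t)s(t)}$. Each fuse is addressed exactly once. The row hubs $(k,r(t)_k)$ and the column hubs $(k,s(t)_k)$ are called *active*.

Let $\chi_0,\dots,\chi_{T-1}\in\{-1,1\}^M$ be pairwise orthogonal vectors of sum zero, for instance nonconstant Walsh vectors. Set $F_k=2^{h-k+1}$, and let $j_k(t)=\lfloor t/4^{h-k}\rfloor$ be the integer formed by the first $2k$ bits of $t$. We define $g^t\in\mathbb R^U$ as follows.

| Nodes | Value of $g^t$ |
|---|---|
| each row | $-2$ |
| each row hub $(k,b)$ | $F_k$ |
| pool of the active row hub $(k,r(t)_k)$ | $(2F_k/M)\,\chi_{j_k(t)}$ |
| other row pools | $0$ |
| column decoder | opposite of the above, with $s(t)$ in place of $r(t)$ |
| $\top$ and $\bot$ | $2N$ and $-2N$ |
| each reservoir node | $S_t/M$ |
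| anchors and fuses | $0$ |

Let $g^T$ be $g^{T-1}$ with the reservoir entries set to zero. Then $g^t(U)=S_t$ for all $t\le T$.

For $t<T$, let $X_t$ consist of the row $r(t)$, the active row hubs, and the nodes of their pools at which the corresponding vector $\chi_{j_k(t)}$ equals $-1$. Define $X'_t$ in the same way in the column decoder. Let $C_t\subset U$ consist of

- the node $\top$ and all anchors except that of $t+1$;
- the set $X_t$, and the column decoder minus $X'_t$;
- the fuses $v_{r(t)s}$ with $s\ne s(t)$.

**Proposition 6.** *For $t<T$, the set $C_t$ is closed and $g^t(C_t)=0$. Every closed set $X\notin\{\varnothing,U\}$ satisfies*

$$g^t(X)\ge2\,[r(t)\notin X]+2\,[s(t)\in X], \tag{4}$$

*and also $g^T(X)\ge0$.*

*Proof.* Consider first the row decoder. A hub and its pool contribute $0$ to $g^t(X)$ if the hub is not in $X$, because the pool then misses $X$. If the hub is in $X$, they contribute at least $F_k-F_k=0$ when it is active, and exactly $F_k$ when it is not.

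There are $2^{h-k}$ rows that first differ from $r(t)$ at position $k$, and their values sum to $-F_k$. If one of them is in $X$, so is the inactive hub of index $k$, which compensates for all of them. The row decoder therefore contributes at least $-2[r(t)\in X]$.

The values on the whole row decoder sum to $-2N+2\sum_kF_k=2N-4$. The complement of $X$ in the column decoder is closed for the unreversed arcs. By the same argument, the column decoder contributes at least $-(2N-4)-2[s(t)\notin X]$.

Adding $2N$ for $\top$ and the nonnegative contribution of the reservoir gives (4). The same computation with the address of time $T-1$ gives $g^T(X)\ge0$. Finally, the list of arcs shows that $C_t$ is closed, and all the inequalities above are equalities for $C_t$. ∎

To make $C_t$ the only minimizer, we perturb $g^t$. For $\eta\in(0,\frac12]$, let

$$\varphi^t=g^t+\eta\rho^t,\qquad \rho^t=\frac{\mathbf 1_{U\setminus C_t}}{|U\setminus C_t|}-\frac{\mathbf 1_{C_t}}{|C_t|}\quad(t<T),\qquad\rho^T=0 .$$

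Then $\rho^t(U)=0$. For $t<T$ we have $\rho^t(X)\ge-1$, with equality only for $X=C_t$.

### 3.3. Coupling the clock to the network

The vectors $\varphi^t$ must now be produced as gradients of a single quadratic. Let $W$ be the matrix whose column $c\in K$ is $(\varphi^c-\varphi^{c-1})/\beta_c$. For $z\in\mathbb R^K$ and $u\in\mathbb R^U$, define

$$q(z,u)=\tfrac12\|Rz-\beta\|^2+\langle\varphi^0+WRz,\,u\rangle+\tfrac12\|u\|^2 .$$

Since $WRz^t=W\beta^{\le t}=\varphi^t-\varphi^0$, we have for $0\le t\le T$

$$\nabla q(z^t,0)=(-\gamma^t,\varphi^t),\qquad q(z^t,0)=\tfrac12\sum_{c>t}\beta_c^2 . \tag{5}$$

We take for $M$ the least power of two with $M\ge130\,h\,(8h)^{2\alpha}\,T$.

**Proposition 7.** *If $\eta$ is small enough, then $\|\nabla^2q-I\|\le10\,\theta$.*

*Proof.* We first bound $\|W\|$ for $\eta=0$. In that case only the rows of $W$ indexed by pools or by the reservoir are nonzero.

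Fix a decoder and an index $k$. On the two corresponding pools, $g^t$ equals $(2F_k/M)\,\omega_{j_k(t)}$ for $t<T$, where $\omega_j$ is $\chi_j$ placed on the pool designated by the bits of $j$. The $\omega_j$ are orthogonal and have norm $\sqrt M$. This part of $g^t$ changes only at the times $c_j=j\,4^{h-k}$ with $1\le j<4^k$. These have level at most $2k$, so $\beta_{c_j}\ge2^{-k}(4h)^{-\alpha}$. The corresponding block of $W$ is

$$d\mapsto\frac{2F_k}M\sum_j\frac{d_{c_j}}{\beta_{c_j}}(\omega_j-\omega_{j-1}).$$

By orthogonality, its norm is at most

$$\frac{2F_k}{M}\cdot2\sqrt M\cdot2^k(4h)^\alpha=\frac{8N(4h)^\alpha}{\sqrt M}. \tag{6}$$

For the reservoir, $S_t=\langle R\mathbf 1_K,\beta-\beta^{\le t}\rangle$ gives $(S_c-S_{c-1})/\beta_c=-(R\mathbf 1_K)_c$. This block has rank one and norm $\|R\mathbf 1_K\|/\sqrt M\le2N/\sqrt M$.

Summing the squared norms of the $2h+1$ blocks yields

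$$\|W\|^2\le\big(128\,h\,(4h)^{2\alpha}+4\big)\,T/M<\theta^2 .$$

By continuity, $\|W\|\le\theta$ for small $\eta>0$. Since $\theta\le\frac14$,

$$\|\nabla^2q-I\|\le\|R^\top R-I\|+\|WR\|\le(6\theta+9\theta^2)+\theta(1+3\theta)\le10\,\theta.\qquad∎$$

### 3.4. The problem on the grid

The directed graph has $n_0=O(hM)$ nodes, and no two nodes are joined by arcs in both directions. It can be drawn in a grid with a logarithmic overhead.

**Proposition 8.** *Some three-dimensional grid with $O(hn_0)$ voxels can be partitioned into connected sets $V_i$, $i\in K\cup U$, such that two sets $V_i$ and $V_j$ are adjacent exactly when an arc joins $i$ and $j$, and $V_c$ is a single voxel for each $c\in K$.*

*Proof.* See Appendix B. ∎

An edge of this grid is *inner* if it lies within one set $V_i$. Every other edge is oriented like the corresponding arc. We identify each node $i$ with one chosen voxel of $V_i$, and extend $q$ by adding $\frac12x_v^2$ for each remaining voxel $v$. The objective is

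$$Q(x)=q(x)+\lambda\sum_{\{v,v'\}\text{ inner}}|x_v-x_{v'}|+2\lambda\sum_{v\to v'}(x_v-x_{v'})_+ , \tag{7}$$

with any $\lambda>\max_t\big(\|\gamma^t\|_1+\|\varphi^t\|_1\big)$.

Since $2\tau_+=|\tau|+\tau$, the edge terms add up to $\lambda\,\mathrm{TV}(x)$, with unit weights, plus a linear form. When $10\theta<1$, the objective (7) is therefore of the form (1) up to an additive constant, with $H=(\nabla^2q)^{1/2}$ and a suitable $y$.

### 3.5. The trajectory of cut pursuit

Let $\bar x^t$ equal $z^t$ on $K$ and $0$ elsewhere. We compare $\Pi_t$ with a reference partition $P_t$ of $K\cup U$, whose elements are

- the pairs $\{\hat c,c\}$ for $c>t$;
- for each row $r$, the set formed by $r$ and the fuses $v_{rs}$ not addressed before time $t$;
- all other nodes, as singletons.

We identify a set of nodes with the union of the corresponding sets $V_i$. Each element of $P_t$ is then connected in the grid, and $P_{t+1}$ refines $P_t$.

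**Proposition 9.** *The vector $\bar x^T$ minimizes $Q$. For $t<T$:*

1. *$\bar x^t$ minimizes $Q$ on $\mathrm{span}(P_t)$;*
2. *every steepest cut $B$ at $\bar x^t$ is a union of sets $V_i$, satisfies $B\cap U=C_t$, and contains all clock nodes $c>t$.*

*Proof.* The vector $\bar x^t$ is nonnegative and supported on $K$, and no arc starts in $K$. All edge terms of (7) therefore vanish at $\bar x^t$.

Call a set of voxels $B$ *admissible* if it is a union of sets $V_i$ and every arc leaving it ends at a node where $\bar x^t>0$. If $B$ is not admissible, the edge terms contribute at least $\lambda$ to $Q'(\bar x^t,\mathbf 1_B)$, which is then positive by the choice of $\lambda$. If $B$ is admissible, then $X=B\cap U$ is closed and, by (5),

$$Q'(\bar x^t,\mathbf 1_B)=g^t(X)+\eta\rho^t(X)-\gamma^t(B\cap K). \tag{8}$$

In particular $Q'(\bar x^t,\mathbf 1_V)=S_t-S_t=0$. For $t=T$, (8) reduces to $g^T(X)\ge0$. Proposition 1, applied to the partition into voxels, shows that $\bar x^T$ minimizes $Q$.

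Now let $t<T$ and let $B$ be admissible. There are three cases.

*Case $X=\varnothing$.* The derivative (8) is at least $-S_t$. If $B$ is a union of elements of $P_t$, it contains no clock node $c>t$, and (8) equals $0$.

*Case $X=U$.* By admissibility, $B$ contains every clock node $c>t$, so (8) equals $0$.

*Case $X\notin\{\varnothing,U\}$.* By (4), the derivative (8) is at least $-\eta-S_t$. Suppose moreover that $B$ is a union of elements of $P_t$. If $r(t)\in X$, then the fuse $v_{r(t)s(t)}$ is in $X$, and so $s(t)\in X$ because $X$ is closed. The right side of (4) is thus at least $2$ whether or not $r(t)\in X$. Hence (8) is at least $2-\eta-S_t\ge0$.

Statement 1 now follows from Proposition 1.

For statement 2, the admissible set $C_t\cup K$ attains the value $-\eta-S_t$, which is therefore the minimum. Any minimizer falls in the third case and has $\rho^t(X)=-1$ and $\gamma^t(B\cap K)=S_t$. Hence $X=C_t$, and $t+1\in B$ because $\gamma^t_{t+1}>0$. Each $c>t+1$ is in $B$ because its anchor is. ∎

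*Proof of Theorem 4.* With the stated $\alpha$ we have $10\theta\le\varepsilon$. Properties 1 to 3 follow from Propositions 7 to 9.

We show by induction on $t\le T$ that cut pursuit produces a partition $\Pi_t$ such that

$$P_t\text{ refines }\Pi_t,\qquad\text{and}\qquad\{c\}\in\Pi_t\ \text{ for all clock nodes }c\le t. \tag{9}$$

This holds for $t=0$. It implies $\bar x^t\in\mathrm{span}(\Pi_t)\subset\mathrm{span}(P_t)$, so $x^t=\bar x^t$ by Proposition 9 and strict convexity.

If $t<T$, the steepest derivative is negative and $B_t$ is described by Proposition 9. The only effect of this cut on $P_t$ is to separate the node $t+1$ from its anchor and the addressed fuse from its row. Thus $B_t$ is a union of elements of $P_{t+1}$. These elements are connected, so $P_{t+1}$ refines $\Pi_{t+1}$.

The voxel $t+1$ lies in $B_t$. Its neighbors belong to the sets of its anchor and of $\bot$, which lie outside $B_t$. Hence $\{t+1\}\in\Pi_{t+1}$, which completes the induction.

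It follows that $x^T=x^\star$. By (5) and Proposition 5,

$$\tfrac12\le\Delta_t\le\Delta_0\le\tfrac12(1+\theta^2)\qquad\text{for all }t<T,$$

so $\Delta_t\ge(1-\varepsilon^2)\Delta_0$. Finally, $n=O(h^2M)=O_\varepsilon(h^{2\alpha+3}T)$ and $h\le\log_2n$. Since $h$ is arbitrary, this proves property 4. ∎

### 3.6. Variants

**Merging regions.** Theorem 4 remains true if adjacent elements of $\Pi_t$ with equal values are merged after each reduced problem. Such merges preserve (9) for $t<T$, because the voxels $c\le t$ have positive values and their neighbors have value zero.

**A linear lower bound.** On general graphs, the logarithmic factors can be moved into the condition number. Take $\alpha=2$ and use the undirected graph on $K\cup U$ itself, with $V_i=\{i\}$. Give the reservoir $T$ nodes, and each pool of index $k$ a number $M_k$ of nodes equal to the least power of two exceeding $\max(4^k,T/h)$. Use these sizes in place of $M$ in the definition of $g^t$. This is possible because only $4^k$ vectors $\chi_j$ are needed at index $k$.

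Now $n=O(T)$, and (6) gives $\|W\|^2=O(h^6)$ for small $\eta$. Replace $\frac12\|u\|^2$ in $q$ by $\frac12(1+2\|W\|^2)\|u\|^2$. The quadratic form of the Hessian is then at least $\frac12\|Rz\|^2+\|u\|^2$, so its condition number is $O(\log^6n)$.

Equation (5) and the arguments of Section 3.5 are unchanged, and $\Delta_t\ge\frac{16}{17}\Delta_0$ for $t<T$. With such a condition number, the worst-case number of cuts needed to halve the gap is therefore $\Theta(n)$.

## 4. Conclusion

The worst-case behavior of cut pursuit changes abruptly when the data term ceases to be separable. Halving the gap takes $O(\log(\kappa n))$ cuts for diagonal operators, but can take $n/\mathrm{polylog}(n)$ cuts within any fixed distance of the identity. Good conditioning, a coarse solution and a regular grid do not prevent this, even together.

An explanation of the speed observed in [9] must therefore use further structure. The operators constructed here are adversarial and are not designed as blurs, and the network is not planar. We do not know the worst case for convolution operators or for planar graphs.

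## Appendix A. Proof of Proposition 5

There are $2^{\ell-1}$ integers of level $\ell$. Exactly $2^{\ell-1-\lfloor\ell/2\rfloor}$ of them have prescribed first $\lfloor\ell/2\rfloor$ bits. The first count gives

$$\sum_{c<T}\beta_c^2=\tfrac12\theta^2\sum_{\ell=1}^{2h}\ell^{-2\alpha}\le\theta^2 .$$

So the last column of $R-I$ has norm at most $\theta$. The remaining part of $R-I$ has at most one nonzero entry per column. Its rows have disjoint supports, and its norm is the largest norm of a row.

A child of a node of level $j$ has level $\ell\ge2j$, and the corresponding squared entry is $2^{j-\ell}(j/\ell)^{2\alpha}\le2^{j-\ell}\theta^2$. By the second count, the squared norm of the row is at most

$$\theta^2\sum_{\ell\ge2j}2^{\,j-1-\lfloor\ell/2\rfloor}=2\theta^2 .$$

Hence $\|R-I\|\le(1+\sqrt2)\theta\le3\theta$.

Let $t<T$. Back substitution in $Rz^t=\beta^{\le t}$ gives $z^t_T=0$ and, for $c<T$,

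$$z^t_c=\beta_c\,[c\le t]+\sum_{c':\,p(c')=c}\frac{\beta_{c'}}{\beta_c}\,z^t_{c'} .$$

Statement 1 follows by downward induction on $c$.

The columns of $R$ give

$$\gamma^t_c=\beta_c\,[\,p(c)\le t<c\,]\quad(c<T),\qquad \gamma^t_T=1+\sum_{t<c<T}\beta_c^2 .$$

This proves the sign assertions of statement 2. If $c$ has level $\ell$ and $p(c)\le t<c$, then $c$ shares its first $\lfloor\ell/2\rfloor$ bits with $t$. At most $2^{\ell/2}$ nodes of level $\ell$ do so. Since $\alpha\ge2$ and $\theta\le\frac14$,

$$S_t\le1+\theta^2+\theta\sum_{\ell\ge1}\ell^{-\alpha}\le1+\frac1{16}+\frac{\pi^2}{24}<\frac32.\qquad∎$$

## Appendix B. Proof of Proposition 8

Let $J=N+1+\lceil\sqrt{n_0}\,\rceil$ and $Z=8h+8$. The grid is $\{0,\dots,4J+3\}^2\times\{0,\dots,Z\}$. It has $O(hn_0)$ voxels because $N^2\le n_0$. The third coordinate indexes the *layers*.

Number the rows and the columns from $1$ to $N$. Give the nodes of $U\setminus\{\top,\bot\}$ distinct *sites* in $\{1,\dots,J\}^2$. The fuse $v_{rs}$ gets $(s,r)$, the row $r$ gets $(N+1,r)$, the column $s$ gets $(s,N+1)$, and the other sites are arbitrary. The node at site $(i,j)$ receives the *pillar* $\{4i\}\times\{4j\}\times\{1,\dots,Z-1\}$. The node $\top$ receives layer $Z$.

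The $4h+3$ layers $2,4,\dots,Z-2$ carry the arcs that involve neither $\top$ nor $\bot$.

- *One layer for each of the $4h$ hubs.* The hub receives the connected mesh of voxels having at least one horizontal coordinate equal to $2$ modulo $4$. This mesh touches no pillar. The hub also receives the voxel $(4i+1,4j)$ whenever $(i,j)$ is its own site or the site of a node joined to it by an arc.
- *One layer for the rows.* The row $r$ receives the line with second coordinate $4r+2$ and the voxels $(4i,4r+1)$ for $1\le i\le N+1$.
- *One layer for the columns*, defined in the same way with the two horizontal coordinates exchanged.
- *One layer for the clock.* The node $c$ receives the single voxel $(4i+1,4j)$, where $(i,j)$ is the site of $\hat c$.

Each set defined so far is connected. These layers are pairwise nonadjacent, and in each of them the added voxels touch exactly the pillars listed. Distinct rows, columns or clock nodes do not touch each other. Layer $Z$ touches every pillar and no clock voxel. The adjacencies among these sets are therefore exactly those prescribed by the arcs.

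All remaining voxels go to $\bot$. Layer $0$ is connected, and so is each odd layer minus the pillars. These parts are joined by the vertical line above $(1,1)$, which is unused below layer $Z$. Every other voxel of $V_\bot$ lies directly above one of them. So $V_\bot$ is connected. It is adjacent to every pillar, to every clock voxel and to layer $Z$, as the arcs from $\bot$ require. ∎
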